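# Support Recovery from Noisy Measurements in O(K) Time using Sparse-Graph Codes

Claude

*Autonomous unpublished manuscript*

## I. Introduction

In [1], Vem, Thenkarai Janakiraman and Narayanan studied exact support recovery of a $K$-sparse, $N$-dimensional signal over a finite alphabet in Gaussian noise. Using left and right regular sparse-graph codes, they brought both the number of measurements $M$ and the decoding time $T$ down to $O(K\log(N/K))$.

We remove the logarithm from both. For $K=N^\delta$ and any fixed signal-to-noise ratio, we construct a matrix with entries in $\{0,1\}$ and a decoder with

$$M\le(2+\epsilon)\frac{1-\delta}{\delta}K,\qquad T=O(K).$$

The constant $2$ cannot be lowered, and the time is proportional to the length of the output. If the non-zero values are arbitrary numbers bounded away from zero, we still obtain $M,T=O(K)$.

The main contribution is the decoding time. It comes from a linear-time transform that suppresses noise almost as well as the Hadamard transform does.

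## II. System Model

We observe

$$\mathbf y=\mathbf A\mathbf x+\mathbf w,$$

where $\mathbf A$ is $M\times N$ with entries of modulus at most $1$, as in the Fourier and binary designs of [1]. The signal $\mathbf x$ is real or complex. It has at most $K$ non-zero entries, each of modulus at least $A_{\min}$. The noise is i.i.d. Gaussian with variance $\sigma^2$, circularly symmetric in the complex case, and $\mathsf{SNR}:=A_{\min}^2/\sigma^2$. For a fixed signal,

$$\mathbb P_F:=\Pr(\operatorname{supp}(\widehat{\mathbf x})\ne\operatorname{supp}(\mathbf x))$$

is taken over the matrix and the noise.

The *weight* of a column is its number of non-zero entries, and $\Delta$ denotes a bound on it. Throughout, $N\to\infty$ and

$$\Delta\le K\le N^\delta,\qquad \log N=\Delta^{o(1)},\qquad \mathsf{SNR}=\Delta^{-\gamma+o(1)},\tag{1}$$

for fixed $\delta\in(0,1)$ and $\gamma\in[0,1)$. Define

$$M^*:=\frac{2K\log(N/K)}{\log(\Delta\cdot\mathsf{SNR})}=\Theta\!\left(\frac{K\log N}{\log\Delta}\right)=\Omega(K).$$

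The case quoted in Section I is $\Delta=K=N^\delta$, $\gamma=0$.

The time $T$ is the worst-case number of arithmetic operations, comparisons, roundings and memory accesses. Rounding is used only to produce integers smaller than $N$. As in [1], [2], the graphs and signatures defining the matrix are prepared in advance and available to the decoder, which outputs a list of indices and values.

## III. Prior Work

The schemes of [1], [2] send each coordinate to a few check nodes and attach a signature to it. A check node holding one non-zero coordinate, a *singleton*, reveals that coordinate, which is then peeled from its other check nodes. The main result of [1], whose analysis takes $K=N^\delta$, is the following.

**Theorem 1** ([1], Theorem 5). *For signals over a finite alphabet in i.i.d. Gaussian noise, $\mathbb P_F\to0$ is achievable with*

| | $M$ | $T$ |
|---|---|---|
| Fourier noisy | $O(K\log^{1.3}(N/K))$ | $O(K\log^{1.3}(N/K))$ |
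| Binary noisy | $O(K\log(N/K))$ | $O(K\log(N/K))$ |

Li, Yin, Pawar, Pedarsani and Ramchandran [2] also obtain $M,T=O(K\log(N/K))$ for quantized values. For continuous values, their full-support guarantee takes $O(K\log^2(N/K)\log\log(N/K))$ measurements and $O(K\log^{2+r}(N/K))$ time, for any $r>0$.

Without noise, $M,T=O(K)$ is known [2], [3]. The robust scheme of [3] bounds the estimation error by the norm of the noise, which does not identify the support at fixed SNR.

Fewer measurements are known to suffice for $0/1$ signals and dense matrices. Hahn-Klimroth and Müller [4] use $O(K)$ noiseless measurements and a decoder polynomial in $N$. With Gaussian noise, Li, Sangwan, Li and Mazumdar [5] show that $\Theta(K\log(N/K)/\log(1+K/\sigma^2))$ measurements are necessary and sufficient. They attain this by exhaustive least squares, while their efficient decoder uses order $K\log N$ measurements. Their converse already contains the constant $2$.

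To our knowledge, no earlier scheme with bounded entries recovers the exact support at fixed SNR in $o(K\log(N/K))$ operations.

Several of our ingredients have precedents.

- Hadamard matrices are used against measurement noise in [6]. Applied directly to $K$ numbers, the standard fast transform costs order $K\log K$, which would restore the logarithm.
- Our cascade of shrinking expanders follows Spielman's linear-time codes [7].
- The first step of Lemma 12 is a dual counterpart of the $\ell_p$ restricted isometry theorem for expanders of Guruswami, Manohar and Mosheiff [8]. Its second step adapts the truncation method of Lyubarskii and Vershynin [9].
- Controlling error propagation through small graph components appears in Price [10].

We prove the versions that we need.

## IV. Proposed Construction

We first design a sparse matrix $\mathbf B$ with large integer entries, so that one row carries many bits of an index. We then simulate $\mathbf B$ by a binary matrix with almost the same number of rows.

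Scale the problem so that $A_{\min}=1$. For a finite alphabet $\mathcal X$, scale it instead so that distinct points of $\mathcal X_0:=\mathcal X\cup\{0\}$ have minimum distance $1$. In both cases $\sigma=\Delta^{\gamma/2+o(1)}$. Fix an integer $c\ge1$ and a constant $0<\zeta\le(1-\gamma)/4$, and put

$$Z:=\Delta^{(1-\gamma)/2-\zeta}.$$

### A. Spreading and lifting

**Definition 2** (Spreading matrices). *A family of real $m\times m'$ matrices $\mathbf V$, one for each large $m$, is $\xi$-spreading if $m'\le(1+\xi)m$ and:*

*(a) multiplication by $\mathbf V$ takes $O(m)$ operations;*

*(b) every row of $\mathbf V$ has Euclidean norm at most $(\log m)^{O(1)}$;*

*(c) for every unit vector $\mathbf e_j$ and integer $1\le a\le m^{1/2-\xi}$, there is $\mathbf u(a,j)\in\{0,1\}^{m'}$ with $\mathbf V\mathbf u(a,j)=a\mathbf e_j$.*

Theorem 14 shows that such families exist. The following toy example shows the mechanism behind (c). Sparse columns add up at one coordinate, and unit vectors cancel what they leave elsewhere:

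$$\begin{bmatrix}-1&0&0&1&1&0\\0&-1&0&1&0&1\\0&0&-1&0&1&1\end{bmatrix}[0,1,1,1,1,0]^T=\begin{bmatrix}2\\0\\0\end{bmatrix}.$$

**Definition 3** (Admissible matrix and its lift). *A matrix $\mathbf B$ with integer entries in $[0,Z]$ is admissible if its rows are partitioned into $O(\log N)$ strips of $\Theta(K)$ rows each, and every column has at most one non-zero entry in each strip.*

*Let $m=\lceil\Delta^{1-\zeta/3}\rceil$ and $G=\lceil\Delta^{\gamma/2+\zeta/3}\rceil$, and let $\mathbf V$ be $(\zeta/3)$-spreading. Pad each strip with fewer than $m$ zero rows and cut it into blocks of $m$ rows. Within a block, each column is $\mathbf 0$ or some $a\mathbf e_j$. Replace it by $\mathbf 0$ or $\mathbf u(Ga,j)$, respectively. The resulting binary matrix is the lift of $\mathbf B$.*

The lift is well defined for large $N$, since $GZ\le2\Delta^{1/2-2\zeta/3}\le\Delta^{1/2-\zeta/2}\le m^{1/2-\zeta/3}$.

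### B. The peeling matrix

For a sparsity bound $K'=\Theta(K)$, set

$$l=c+2,\quad R=6lK',\quad Q=\lfloor\Delta^{(1-\gamma)/12}\rfloor,\quad J=\lceil\log N/\log Q\rceil.$$

There are $l$ layers of $R$ check nodes. Each variable node $i\in[N]$ chooses one check node in each layer, independently and uniformly. Its signature $\mathbf s_i$ consists of:

- the entry $s_{i,0}=1$;
- the $J$ base-$Q$ digits of $i-1$;
- $(c+1)J$ independent uniform *verification digits* in $\{0,\dots,Q-1\}$.

Column $i$ of $\mathbf B_{\rm peel}$ equals $Q^2\mathbf s_i$ on the rows of each of its check nodes, and is zero elsewhere.

Take one strip for each layer and signature position. Since $Q^3\le Z$, the matrix is admissible. It has at most

$$C_1K'\log N/\log\Delta\tag{2}$$

rows, where $C_1$ depends only on $c$ and $\gamma$.

### C. The bulk matrix

For a finite alphabet, a second matrix recovers most of the signal at nearly the optimal rate, by superposition and successive cancellation. Let $g=\lceil1/\zeta\rceil$. The integer constants $t,\Gamma,\Lambda$ are chosen in the proof of Lemma 10. Set

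$$R_1=\left\lceil\frac{(1+\zeta)K}{gt}\right\rceil,\quad Q_1=\left\lfloor\frac{(Z/\Gamma^t)^{1/g}}{\Lambda}\right\rfloor,\quad J_1=\left\lceil\frac{\log(2N/R_1)}{\log Q_1}\right\rceil.$$

Each variable node independently and uniformly chooses one of $R_1$ check nodes, a *level* $k\in\{0,\dots,g-1\}$ and a *colour* $\chi\in[\Gamma]$. Let $\pi_1,\dots,\pi_{J_1}$ be the lowest base-$Q_1$ digits of its position, counted from zero, in the neighbour list of that check node.

Each check node has $1+tJ_1$ rows. On the rows of its check node, the variable's column of $\mathbf B_{\rm bulk}$ consists of a *pilot* entry $\Lambda^{k\Gamma+\chi}$ followed by the blocks

$$\Lambda(\Lambda Q_1)^k\,\pi_j\,\mathbf v_\chi\quad(j\in[J_1]),\qquad \mathbf v_\chi=(1,\chi,\dots,\chi^{t-1})^T.$$

The column is zero elsewhere. Pilot entries are bounded by a constant, and the other entries are at most $(\Lambda Q_1)^g\Gamma^t\le Z$. So this matrix is also admissible, with one strip for each of the $1+tJ_1$ positions.

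## V. Improved Bounds

Theorem 1 can be sharpened as follows.

**Theorem 4** (Linear-time recovery, finite alphabet). *Assume (1). Fix $\epsilon>0$, an integer $c\ge1$ and a finite set $\mathcal X\subset\mathbb C\setminus\{0\}$. For large $N$, there are a random binary matrix with column weights at most $\Delta$ and a decoder such that*

$$M\le(1+\epsilon)M^*,\qquad T=O(M^*),$$

*and each $K$-sparse signal with non-zero entries in $\mathcal X$ is recovered exactly with probability $1-O(K^{-c})$.*

**Theorem 5** (Linear-time recovery, arbitrary values). *Assume (1) and fix an integer $c\ge1$. For large $N$, there are a random binary matrix with column weights at most $\Delta$ and a decoder with $M,T=O(M^*)$ and the following property. For each $K$-sparse signal whose non-zero entries have modulus at least $A_{\min}$, with probability $1-O(K^{-c})$,*

$$\operatorname{supp}(\widehat{\mathbf x})=\operatorname{supp}(\mathbf x),\qquad\|\widehat{\mathbf x}-\mathbf x\|_\infty\le\Delta^{-\Omega(1)}A_{\min}.$$

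The implied constants do not depend on the signal. For $K=N^\delta$, fixed SNR and $\Delta=K$, the comparison is:

| | Non-zero values | $M$ | $T$ |
|---|---|---|---|
| [1] | finite alphabet | $O(K\log(N/K))$ | $O(K\log(N/K))$ |
| Theorem 4 | finite alphabet | $(2+\epsilon)\frac{1-\delta}{\delta}K$ | $O(K)$ |
| Theorem 5 | modulus $\ge A_{\min}$ | $O(K)$ | $O(K)$ |

*Proof of Theorems 4 and 5:* We use the results of Section VI. By Theorem 14 and Lemma 7, the measurements from the lift of an admissible $\mathbf B$ can be converted in linear time into $\mathbf B\mathbf x+\boldsymbol\eta$. Here $\boldsymbol\eta$ is independent of $\mathbf B$, and $\|\boldsymbol\eta\|_\infty\le1$ except with probability $O(N^{-c})$. Condition on such an $\boldsymbol\eta$.

For Theorem 5, lift $\mathbf B_{\rm peel}$ with $K'=K$, and apply Lemma 9 and (2).

For Theorem 4, stack $\mathbf B_{\rm bulk}$ on an independent $\mathbf B_{\rm peel}$ with $K'=\lceil\zeta K\rceil$, and lift the result. Except with probability $O(K^{-c})$, Lemma 10 gives $\widetilde{\mathbf x}\in\mathcal X_0^N$ such that $\mathbf x'=\mathbf x-\widetilde{\mathbf x}$ is $K'$-sparse. The non-zero entries of $\mathbf x'$ have modulus at least $1$, and $\mathbf x'$ is independent of $\mathbf B_{\rm peel}$.

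Subtract $\mathbf B_{\rm peel}\widetilde{\mathbf x}$ from the second group of observations, in $O(KJ)$ operations. Lemma 9 then estimates $\mathbf x'$ within $o(1)$ in every coordinate. Adding $\widetilde{\mathbf x}$ and choosing nearest points of $\mathcal X_0$ gives $\mathbf x$. The two lists are merged in $O(K)$ operations, because an index need only be compared with the at most $gt$ outputs of its bulk check node.

By Lemmas 7 and 10 and (2),

$$M\le(1+O(\zeta))\frac{K\log(N/K)}{\log Z}+O(\zeta)\frac{K\log N}{\log\Delta}\le(1+O(\zeta))M^*$$

for large $N$. The constants in $O(\zeta)$ depend only on $c,\gamma,\delta$, so a small enough $\zeta$ gives the claim. Every decoding step costs $O(M^*)$. ∎

**Theorem 6** (Lower bounds). *Assume (1). Let $\mathbf A$ be a possibly random real matrix with entries in $[-1,1]$ and column weights at most $\Delta$. If $\Delta=K$, the weight condition may be dropped. Fix $a$ with $|a|=A_{\min}$, and suppose that $\mathbb P_F\to0$ uniformly over the signals $a\mathbf 1_S$ with $|S|=K$. Then $M\ge(1-o(1))M^*$ and $T=\Omega(M^*)$.*

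*Proof:* The bound on $M$ is the standard capacity argument, as in [5]. Let $S$ be uniform. Divide by $a$ and treat any imaginary parts, which are independent noise, as randomness of the decoder. We then observe $\mathbf A\mathbf 1_S$ in real noise of variance $\sigma_0^2\ge1/(2\,\mathsf{SNR})$. Given $\mathbf A$ and the decoder's randomness, Fano's inequality requires mutual information at least $(1-o(1))K\log(N/K)$.

The variance of $(\mathbf A\mathbf 1_S)_j$ is at most $\frac KN\sum_iA_{ji}^2$. In either case of the theorem, these variances sum to at most $\Delta\max(K,M)$. By concavity, the information is at most

$$\frac M2\log\big(1+2\,\mathsf{SNR}\cdot\Delta\max(1,K/M)\big).\tag{3}$$

This increases with $M$. At $M=(1-\epsilon)M^*=\Omega(K)$ it equals $(1-\epsilon+o(1))K\log(N/K)$, which is too small.

For the time, writing the output forces $T\ge K$. The decoder reads at most $T$ distinct measurements, possibly adaptively. Pad these with pure noise to obtain $Y_1,\dots,Y_T$. The moduli of their noiseless parts sum to at most $T\Delta$. The entropy bound $h(Y)\le\log(2e\,\mathbb E|Y|)$, the chain rule and concavity bound the information by

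$$T\log\frac{2e(\Delta+\sigma_0)}{\sqrt{2\pi e}\,\sigma_0}=O(T\log\Delta).$$

Hence $T=\Omega(M^*)$. ∎

### A. Minimum SNR

For $\Delta=K=N^\delta$, both constructions have $M,T=O(K)$ even when $\mathsf{SNR}=K^{-\gamma}$, for any $\gamma\in[0,1)$. This range of exponents is the largest possible. If $\mathsf{SNR}\le K^{-1+o(1)}$ and $M=O(K)$, then (3) is $o(K\log N)$, so recovery fails.

### B. Column weight versus measurements

Lower bounds of order $K\log(N/K)$ apply when the signal-to-noise ratio of each measurement is bounded. We keep the entry bound and noise variance of [1], but each measurement contains many non-zero coordinates, so that ratio grows.

The price is heavier columns, and Theorem 6 shows that it is unavoidable. At fixed SNR and $K=N^\delta$, weight $K^\theta$ gives $M,T=O(K)$ for every fixed $\theta\in(0,1]$. Weight $N^{o(1)}$ allows neither $M=O(K)$ nor $T=O(K)$.

## VI. Proofs

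We first analyze the lift and the two decoders, and then construct the spreading matrices. All statements are for sufficiently large $N$ or $m$.

**Lemma 7** (Lifting). *Let $\mathbf B$ be admissible, with deterministic strip sizes and $M_0$ rows. Its lift has at most $(1+\zeta)M_0$ rows and column weights at most $\Delta$. From its measurements one can compute $\mathbf B\mathbf x+\boldsymbol\eta$ in $O(M_0)$ operations, where $\boldsymbol\eta$ depends only on $\mathbf w$ and $\Pr(\|\boldsymbol\eta\|_\infty>1)=O(N^{-c})$.*

*Proof:* Since $m=o(K)$, padding increases the number of rows by a factor $1+o(1)$. Lifting multiplies it by at most $1+\zeta/3$. Each column has weight $O(m\log N)\le\Delta$.

Multiply each block of $\mathbf y$ by $\mathbf V/G$. By (a) this takes linear time, and by (c) the signal part becomes $\mathbf B\mathbf x$. By (b), each noise coordinate is Gaussian with standard deviation at most $\sigma(\log m)^{O(1)}/G=\Delta^{-\zeta/3+o(1)}$. Its modulus exceeds $1$ with probability at most $2\exp(-\Delta^{\zeta/2})$. Since $\log N=\Delta^{o(1)}$, a union bound completes the proof. ∎

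The *pruned graph* of $\mathbf B_{\rm peel}$ keeps only the variable nodes in the support. The *cycle rank* of a connected graph is its number of edges minus its number of nodes plus one.

**Lemma 8** (Small components). *Fix a support of size at most $K'$. With probability $1-O(K^{-c})$, every component of the pruned graph has at most $s_0=\lceil l\log_2K'\rceil$ variable nodes and cycle rank at most $l-2$. On this event, peeling singletons removes every variable node.*

*Proof:* A *coincidence* is a pair of support nodes together with a layer. It occurs if both nodes choose the same check node in that layer. Any $k$ coincidences that form a forest within each layer all occur with probability $R^{-k}$. By Cayley's formula, the expected number of trees of occurring coincidences on $s$ nodes is at most

$$\binom{K'}s s^{s-2}(l/R)^{s-1}\le eK'2^{1-s}.$$

Taking $s=s_0+1$ shows that a larger component exists with probability $O(K^{1-l})$.

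Consider a component with $s$ variable nodes, $b$ check nodes and cycle rank $\rho=ls-s-b+1$. Join the neighbours of each check node along a path. This gives $ls-b=s-1+\rho$ coincidences, which connect the $s$ nodes and form a forest in each layer. If $\rho\ge l-1$, they contain a spanning tree and $l-1$ further coincidences. The probability of this is at most

$$\sum_{s\ge2}eK'2^{1-s}(ls^2/R)^{l-1}=O(K^{2-l})=O(K^{-c}).$$

If peeling stalls, a component of the remaining graph has $s\ge2$ variable nodes and at most $ls/2$ check nodes. Its cycle rank is at least $s(l/2-1)+1\ge l-1$. This is impossible inside a component of cycle rank at most $l-2$. ∎

**Lemma 9** (Peeling decoder). *Fix a $K'$-sparse $\mathbf x$ whose non-zero entries have modulus at least $1$, and fix $\boldsymbol\eta$ with $\|\boldsymbol\eta\|_\infty\le1$. From $\mathbf B_{\rm peel}\mathbf x+\boldsymbol\eta$, a decoder using $O(KJ)$ operations finds the support, and every value within $2^ls_0Q^{-2}$, with probability $1-O(K^{-c})$.*

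*Proof:* Divide the observations by $Q^2$ and put all check nodes in a queue. To test a check node with current vector $\mathbf r$:

1. Reject if $|r_0|<1/2$.
2. Round $\operatorname{Re}(r_k/r_0)$ at the index positions. Reject unless the results are the digits of a valid index $\hat\imath$.
3. Accept if $|r_k-r_0s_{\hat\imath,k}|\le1/4$ at every verification position $k$.

On acceptance, set $\widehat x_{\hat\imath}=r_0$, subtract $\widehat x_{\hat\imath}\mathbf s_{\hat\imath}$ from the $l$ check nodes of $\hat\imath$, and queue them again. Stop when the queue is empty or after $K'$ acceptances. There are $O(K)$ tests, each costing $O(J)$.

Fix a graph satisfying Lemma 8. Consider the *oracle run*, which accepts exactly the singletons, with their true indices, but still uses the values $r_0$. It finds the whole support. We bound its errors, and then show that the actual test agrees with it at every step.

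If $i$ is peeled at check node $\kappa(i)$, then

$$|\widehat x_i-x_i|\le Q^{-2}+\sum_{i'}|\widehat x_{i'}-x_{i'}|,$$

where $i'$ ranges over the previously peeled neighbours of $\kappa(i)$. No check node is used twice. Expanding the recursion therefore gives terms $Q^{-2}$ indexed by distinct simple paths from $i$ to variable nodes.

Two given nodes are joined by at most $2^{l-2}$ simple paths, because the edge sets of such paths differ by elements of the binary cycle space. Hence $|\widehat x_i-x_i|\le2^ls_0Q^{-2}$.

At any test, let $I$ be the set of unpeeled support neighbours. Then $\mathbf r=\sum_{i\in I}x_i\mathbf s_i+\mathbf f$, where

$$|f_0|\le\tau/Q,\qquad\|\mathbf f\|_\infty\le\tau,\qquad\tau:=(2^ls_0^2+1)/Q.$$

By (1), $\tau\to0$, so we may assume $\tau<1/8$.

If $I$ is empty, step 1 rejects. If $I=\{i\}$, then $|r_0|\ge1/2$ and $|r_k-r_0s_{i,k}|\le2\tau<1/4$ for every $k$. The test therefore accepts with $\hat\imath=i$.

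Suppose $|I|\ge2$ and step 3 is reached. In the oracle run, $I$, $r_0$ and $\hat\imath$ do not depend on the verification digits. Acceptance implies

$$\Big|\sum_{i\in I}x_is_{i,k}-r_0s_{\hat\imath,k}\Big|<\frac12$$

at every verification position. Choose $i^*\in I\setminus\{\hat\imath\}$ and condition on the digits of all other nodes. Since $|x_{i^*}|\ge1$, at most one value of $s_{i^*,k}$ satisfies each inequality. Acceptance thus has probability at most $Q^{-(c+1)J}\le N^{-c-1}$. A union bound over the $O(K)$ tests of the oracle run finishes the proof. ∎

**Lemma 10** (Bulk decoder). *For suitable constants $t,\Gamma,\Lambda$, the matrix $\mathbf B_{\rm bulk}$ has at most*

$$(1+\zeta+o(1))\left(\frac{K\log(N/K)}{\log Z}+2\zeta K\right)$$

*rows. A decoder running in time linear in this number outputs $\widetilde{\mathbf x}\in\mathcal X_0^N$, with at most $gt$ non-zero entries per check node. For each $K$-sparse $\mathbf x\in\mathcal X_0^N$, with probability $1-O(K^{-c})$, its output on $\mathbf B_{\rm bulk}\mathbf x+\boldsymbol\eta$ differs from $\mathbf x$ in at most $\zeta K$ places, for all $\|\boldsymbol\eta\|_\infty\le1$.*

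*Proof:* The number of rows is at most $R_1t(J_1+1)$. The stated bound follows from $\log Q_1=(1-o(1))(\log Z)/g$ and $1/g\le\zeta$. By Chernoff's bound, all check degrees are at most $2N/R_1$, except with probability $R_1e^{-N/(3R_1)}=O(K^{-c})$. The digits $\pi_j$ then identify a neighbour uniquely.

*Most check nodes are good.* Call a check node *good* if it has at most $t$ support neighbours on each level, and no two of its support neighbours share both level and colour. Otherwise call it *bad*.

Fix a support node. The number of other support nodes on a given level of its check node is binomial with mean at most $t/(1+\zeta)$. By Chernoff's bound and a union bound over pairs, its check node is bad with probability at most

$$ge^{-\zeta^2t/4}+2gt^2/\Gamma.$$

Choose $t$, and then $\Gamma$, so that this is at most $\zeta/(2(1+gt))$.

Let $Y$ count the support nodes at bad check nodes. A good check node holds at most $gt$ support nodes, so changing one node's choices changes $Y$ by at most $2gt$. McDiarmid's inequality gives $Y\le\zeta K/(1+gt)$, except with probability $e^{-\Omega(K)}$.

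*Good check nodes are decoded exactly.* Let $X=\max_{a\in\mathcal X}|a|\ge1$, and take $\Lambda\ge4X+1$. The pilot observation is within $1$ of

$$\sum_{k,\chi}a_{k\chi}\Lambda^{k\Gamma+\chi},$$

where $a_{k\chi}\in\mathcal X_0$ is the value present at level $k$ and colour $\chi$. By considering the highest exponent at which they differ, two distinct patterns $(a_{k\chi})$ give sums at distance at least $\Lambda(1-2X/(\Lambda-1))>2$. A search over the constantly many patterns therefore finds the true one.

For each $j\in[J_1]$, decode the levels from highest to lowest. Subtract the levels above $k$ and divide by $\Lambda(\Lambda Q_1)^k$. This leaves

$$\sum_{i\text{ on level }k}x_i\pi_j(i)\mathbf v_{\chi(i)}+\mathbf f,\qquad\|\mathbf f\|_\infty\le\frac{1+gtX\Gamma^t}{\Lambda}.$$

Any set of at most $t$ distinct vectors $\mathbf v_\chi$ is linearly independent. There are finitely many such sets, so they have left inverses whose $\ell_\infty$ operator norms are bounded by a constant $C_2(t,\Gamma)$. Take $\Lambda>2C_2(1+gtX\Gamma^t)$. We obtain each $x_i\pi_j(i)$ with error below $1/2$. Since $x_i$ is known and $|x_i|\ge1$, rounding gives $\pi_j(i)$, and the level can be subtracted exactly. The cost is $O(J_1)$ per check node.

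*Bad check nodes do little harm.* Run this procedure at every check node. Discard its output if the pattern has more than $t$ entries on a level, or if the digits do not name distinct neighbours. At most $Y$ check nodes are bad, and each outputs at most $gt$ entries. So $\widetilde{\mathbf x}$ and $\mathbf x$ differ in at most $(1+gt)Y\le\zeta K$ places. ∎

It remains to construct the spreading matrices. We write $\mathcal N(S)$ for the neighbourhood of a set of nodes $S$.

**Lemma 11** (Regular expanders). *Let $q\ge2$ and $d\ge3$ be integers, and put $D=qd$ and $\alpha=1/(e2^{d+4}D^2)$. For every multiple $n$ of $D$, there is a bipartite graph with $n$ left nodes of degree $d$ and $n/q$ right nodes of degree $D$ in which $|\mathcal N(S)|\ge(d-2)|S|$ for every set $S$ of at most $\alpha n$ left nodes.*

*Proof:* Take $d$ independent uniform partitions of $[n]$ into parts of size $D$, and let the parts be the right nodes. For $|S|=k\le\alpha n$, reveal its $dk$ edges one at a time. Each reaches an already visited part with conditional probability at most $kD/(n-k)\le2kD/n$. Failure requires at least $2k$ such edges. The total failure probability is at most

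$$\sum_{1\le k\le\alpha n}(en/k)^k\,2^{dk}(2kD/n)^{2k}\le\sum_{k\ge1}4^{-k}<1.\qquad∎$$

The next lemma writes a vector with large entries as a bounded vector plus the image of a shorter one.

**Lemma 12** (Flattening). *Fix $p>2$ and an integer $q\ge2$. There are constants $d$ and $\beta>0$ for which the $n\times(n/q)$ adjacency matrix $\mathbf F$ of Lemma 11 has the following property. Every $\mathbf b\in\mathbb Z^n$ with $\|\mathbf b\|_p^p\le\beta n$ can be written as*

$$\mathbf b=\mathbf u+\mathbf F\mathbf b',\qquad\|\mathbf u\|_\infty\le d+2,\qquad\|\mathbf b'\|_p\le2\|\mathbf b\|_p,$$

*with integer vectors $\mathbf u$ and $\mathbf b'$.*

*Proof:* Since $p>2$, we can choose $d\ge3$ with $2^{p-1}qd(d-2)^{1-p}\le2^{-p}$. Put $\beta=\alpha/(2^pdD)$.

*Step 1.* We claim that for every real $\mathbf v$ whose support $S$ has size at most $\alpha n/(dD)$, there is $\boldsymbol\phi$ with

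$$\|\boldsymbol\phi\|_p\le\|\mathbf v\|_p,\qquad\|\mathbf v-\mathbf F\boldsymbol\phi\|_p\le\tfrac12\|\mathbf v\|_p.\tag{4}$$

The set $S^+=\mathcal N(\mathcal N(S))$ contains $S$ and has size at most $\alpha n$. By Lemma 11 and Hall's theorem, we can assign to each $i\in S^+$ a set of $d-2$ of its neighbours, with these sets pairwise disjoint. Put $\phi_j=v_i/(d-2)$ if $j$ is assigned to $i$, and $\phi_j=0$ if $j$ is unassigned. Then $\boldsymbol\phi$ is supported in $\mathcal N(S)$, and

$$\|\boldsymbol\phi\|_p^p=(d-2)^{1-p}\|\mathbf v\|_p^p.$$

The vector $\mathbf F\boldsymbol\phi-\mathbf v$ vanishes outside $S^+$. At $i\in S^+$, it is the sum of $\phi_j$ over the two neighbours not assigned to $i$. Each $j$ has $D$ neighbours, so

$$\|\mathbf F\boldsymbol\phi-\mathbf v\|_p^p\le2^{p-1}D\|\boldsymbol\phi\|_p^p\le2^{-p}\|\mathbf v\|_p^p.$$

*Step 2.* Start from $\mathbf b^{(0)}=\mathbf b$. Let $\overline{\mathbf b}^{(k)}$ be $\mathbf b^{(k)}$ with its entries clipped to $[-1,1]$, and put $\mathbf v^{(k)}=\mathbf b^{(k)}-\overline{\mathbf b}^{(k)}$. Apply (4) to $\mathbf v^{(k)}$ and set

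$$\mathbf b^{(k+1)}=\mathbf b^{(k)}-\mathbf F\boldsymbol\phi^{(k)}=\overline{\mathbf b}^{(k)}+\big(\mathbf v^{(k)}-\mathbf F\boldsymbol\phi^{(k)}\big).$$

We show by induction that

$$\|\mathbf v^{(k)}\|_p\le2^{-k}\|\mathbf b\|_p,\qquad\|\mathbf b^{(k)}\|_p\le(2-2^{-k})\|\mathbf b\|_p.$$

Both hold for $k=0$. If they hold for $k$, then $\mathbf v^{(k)}$ has at most $\|\mathbf b^{(k)}\|_p^p\le2^p\beta n$ non-zero entries, so (4) applies. The number $|v_i^{(k+1)}|$ is the distance from $b_i^{(k+1)}$ to $[-1,1]$, which is at most $|(\mathbf v^{(k)}-\mathbf F\boldsymbol\phi^{(k)})_i|$. This gives the first bound for $k+1$. The triangle inequality gives the second.

Stop when $\|\mathbf v^{(k)}\|_p\le1$, and let $\boldsymbol\phi=\sum_{j<k}\boldsymbol\phi^{(j)}$. Then $\|\mathbf b-\mathbf F\boldsymbol\phi\|_\infty\le2$ and $\|\boldsymbol\phi\|_p\le2\|\mathbf b\|_p$. Obtain $\mathbf b'$ by rounding $\boldsymbol\phi$ towards zero. This does not increase its norm, and it changes each entry of $\mathbf F\boldsymbol\phi$ by at most $d$. ∎

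A matrix of constant size now converts bounded entries into binary ones.

**Lemma 13** (Binary representation). *For every integer $h\ge1$ and every $\xi>0$, there is an integer matrix $\mathbf W$, with some number $n_0$ of rows and at most $(1+\xi)n_0$ columns, such that every $\mathbf u\in\mathbb Z^{n_0}$ with $\|\mathbf u\|_1\le h$ equals $\mathbf W\boldsymbol\lambda$ for a binary vector $\boldsymbol\lambda$.*

*Proof:* Put $a=\lceil2h/\xi\rceil$, $h'=(a+1)h$ and $k=h'^2+h'$. Let $\nu\ge2k/\xi$ be a multiple of $a$. Index the rows by the grid $[\nu]^k$, and partition the grid into cells of size $a$. The columns of $\mathbf W$ are:

- all unit vectors;
- $h$ copies of the indicator of each cell;
- the negated indicator of each axis-parallel line.

Their number is $n_0(1+h/a+k/\nu)\le(1+\xi)n_0$.

Given $\mathbf u$, let $\mu_C=\max(0,\max_{j\in C}u_j)$ for each cell $C$. Then $\sum_C\mu_C\le h$. The vector $\mathbf v=\sum_C\mu_C\mathbf 1_C-\mathbf u$ is non-negative, with $\|\mathbf v\|_1\le h'$.

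For each pair of distinct points in $\operatorname{supp}(\mathbf v)$, forbid one coordinate direction in which they differ. At least $h'$ directions remain. Through each support point $j$, draw $v_j$ lines in distinct remaining directions.

Lines drawn through the same point meet only there. Lines drawn through different points are disjoint, since a forbidden coordinate separates them. Hence $\boldsymbol\lambda_0=\sum_{\text{drawn }\ell}\mathbf 1_\ell-\mathbf v$ is binary, and

$$\mathbf u=\boldsymbol\lambda_0+\sum_C\mu_C\mathbf 1_C-\sum_{\text{drawn }\ell}\mathbf 1_\ell$$

uses each column of $\mathbf W$ at most once. ∎

**Theorem 14** (Linear-time spreading). *For every $\xi\in(0,1/4)$, a $\xi$-spreading family exists.*

*Proof:* We apply Lemma 12 only $O(\log\log m)$ times. The constant losses then multiply to a power of $\log m$, and the remaining vector is short enough for a fast Hadamard transform.

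*The cascade.* Put $p=2+2\xi$ and $q=1+\lceil4/\xi\rceil$, and take $d,\beta$ from Lemma 12. Let $L$ be the least integer with $q^L\ge\log^2m$. Let $m_0=(1+o(1))m$ be the least multiple of $dq^L$ that is at least $m$, and put $m_k=m_0/q^k$. For $0\le k<L$, let $\mathbf F_k$ be the $m_k\times m_{k+1}$ matrix of Lemma 12.

There are at most $m^2$ target vectors $\mathbf b_0=a\mathbf e_j$ in (c). View them as vectors of length $m_0$. Each satisfies $\|\mathbf b_0\|_p^p\le m^{p(1/2-\xi)}\le m^{1-\xi}$. Apply Lemma 12 repeatedly to write $\mathbf b_k=\mathbf u_k+\mathbf F_k\mathbf b_{k+1}$. Its hypothesis holds at every step, because $m_k=m^{1-o(1)}$ while

$$\|\mathbf b_k\|_p^p\le2^{pL}m^{1-\xi}=m^{1-\xi+o(1)}.\tag{5}$$

With $\mathbf u=(\mathbf u_0,\dots,\mathbf u_{L-1})$, we obtain

$$\mathbf b_0=\Phi(\mathbf u,\mathbf b_L):=\mathbf u_0+\mathbf F_0\big(\mathbf u_1+\mathbf F_1(\cdots(\mathbf u_{L-1}+\mathbf F_{L-1}\mathbf b_L))\big).$$

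The linear map $\Phi$ is the same for all targets. It takes $O(d\sum_km_k)=O(m)$ operations. Each of its rows has $\ell_1$ norm at most $\sum_{k\le L}d^k=(\log m)^{O(1)}$.

*Making $\mathbf u$ binary.* The length of $\mathbf u$ is between $m$ and $(1+\xi/4)m_0$, and its entries have modulus at most $d+2$. An integer vector $\mathbf b_k$ has at most $\|\mathbf b_k\|_p^p$ non-zero entries, and the $\mathbf F_k$ have constant column weight. So by (5), $\mathbf u$ has at most $m^{1-\xi+o(1)}$ non-zero entries.

Let $k_0=\lceil4/\xi\rceil$. Take $\mathbf W$ and $n_0$ from Lemma 13 with parameters $k_0(d+2)$ and $\xi/4$. Pad $\mathbf u$ with fewer than $n_0$ zeros, and partition its positions uniformly at random into blocks of size $n_0$. The probability that some target has at least $k_0$ non-zero entries in some block is at most

$$m^2\cdot O(m)\cdot\big(n_0m^{-\xi+o(1)}\big)^{k_0}=o(1).$$

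Fix a partition for which this does not happen. Applying Lemma 13 in every block gives $\mathbf u=\boldsymbol\Psi\boldsymbol\lambda$, with $\boldsymbol\lambda$ binary of length at most $(1+\xi/4)^2(1+o(1))m$. The matrix $\boldsymbol\Psi$ is the same for all targets. Each of its rows has $O(1)$ non-zero entries, all of size $O(1)$.

*Making $\mathbf b_L$ binary.* Pad $\mathbf b_L$ to a length $n_1$ that is a power of two, with $m_L\le n_1<2m_L$. Thus $n_1=\Theta(m/\log^2m)$. Let $\mathbf U$ be the $\pm1$ Walsh–Hadamard matrix of order $n_1$, with independent random signs on its columns.

Since $\mathbf b_L$ is an integer vector, $\|\mathbf b_L\|_2^2\le\|\mathbf b_L\|_p^p$. By (5) and Hoeffding's inequality, a given entry of $\mathbf U\mathbf b_L$ exceeds $\sqrt{n_1}$ in modulus with probability at most $2\exp(-m^{\xi-o(1)})$. We can therefore fix signs for which $\|\mathbf U\mathbf b_L\|_\infty\le\sqrt{n_1}$ for every target.

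Write the positive and negative parts of each entry of $\mathbf U\mathbf b_L$ in base two. This gives $\mathbf U\mathbf b_L=\mathbf E\boldsymbol\lambda'$, with $\boldsymbol\lambda'$ binary of length $O(n_1\log n_1)=o(m)$. The rows of $\mathbf E$ have disjoint supports, and each contains the entries $\pm2^k$ for $1\le2^k\le\sqrt{n_1}$. Hence $\|\mathbf E\|_{\rm op}\le2\sqrt{n_1}$, and

$$\mathbf b_L=n_1^{-1}\mathbf U^T\mathbf E\boldsymbol\lambda',\qquad\|n_1^{-1}\mathbf U^T\mathbf E\|_{\rm op}\le2.$$

The fast Hadamard transform evaluates this map in $O(n_1\log n_1)=o(m)$ operations.

*Conclusion.* Define $\mathbf V$ as the linear map

$$(\boldsymbol\lambda,\boldsymbol\lambda')\longmapsto\Phi\big(\boldsymbol\Psi\boldsymbol\lambda,\;n_1^{-1}\mathbf U^T\mathbf E\boldsymbol\lambda'\big),$$

with all padding coordinates deleted. It has at most $(1+\xi)m$ inputs and is evaluated in $O(m)$ operations, which gives (a). The rows of the two inner maps have Euclidean norm $O(1)$, so the $\ell_1$ bound on the rows of $\Phi$ gives (b). Every target is the image of a binary vector, which is (c). ∎

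## VII. Extensions

Taking $\mathcal X=\{1\}$ in Theorem 4 gives non-adaptive quantitative group testing for $K=N^\delta$ with $(2+\epsilon)K\log(N/K)/\log K$ tests and $O(K)$ decoding operations, under Gaussian noise of fixed variance.

The constructions use Gaussianity only for the tail bound in Lemma 7. They therefore also work for independent, centred sub-Gaussian noise with parameter at most $\sigma$, including zero noise. The proof of Theorem 5 does not use $K\le N^\delta$, and it gives $M,T=O(K\log N/\log\Delta)$ for all $\Delta\le K\le N$ under the other conditions in (1).

The results are asymptotic. The constants, especially those of Lemma 13, are very large, and we make no claim about practical block lengths. As in [1], the guarantee is for each fixed signal. We have not determined the best leading constant of $M$ under linear-time decoding for arbitrary values.
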